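\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Randomization Accelerates Smooth Strongly Convex Minimization in the Maximum Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider functions that are $L$-smooth and $\mu$-strongly convex with respect to the maximum norm. In the worst case over the dimension, all known bounds on the number of gradient evaluations for this class, including those for restarted Mirror Descent and its accelerated versions, are at least linear in $\kappa=L/\mu$. We give a randomized method that needs only $\widetilde O(\kappa^{44/45}\log(1/\varepsilon))$ evaluations. The Hessian is assumed to be Lipschitz continuous, but its Lipschitz constant enters only through a logarithm. We also show that a deterministic method which commutes with sign changes of the coordinates needs $\widetilde\Omega(\kappa)$ evaluations on the same class. So the classical restart schemes are not optimal in this geometry.
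\end{abstract}

\section{Introduction}

The usual way to exploit strong convexity in a non-Euclidean norm is to restart a method designed for convex problems \cite{NY,NN,JN}. Stonyakin and Titov \cite{ST} apply it to Mirror Descent for objectives with a Lipschitz gradient. The resulting estimates contain the size $\Omega$ of a prox-function on the unit ball, whereas the classical lower bounds that support their optimality are Euclidean, where $\Omega=1$. A strongly convex objective is itself a prox-function, and it fits the problem far better than any function fixed in advance. We ask whether a method can learn enough of this hidden geometry to beat restarts.

The extreme case is $\R^n$ with the norm $\|\cdot\|_\infty$. Here $\Omega\asymp n$ \cite{AGJ}, and necessarily $\kappa=L/\mu\ge n$ (see, e.g., \cite[Appendix O]{Dorn}). To halve the residual, steepest descent needs $O(\kappa)$ oracle calls, the restarted fast gradient method needs $O(\sqrt{n\kappa})$, and the center of gravity method needs $O(n\log\kappa)$. For $n\asymp\kappa$ none of these bounds is better than $\kappa$. A better convex method inside the restarts does not help, since Guzm\'an and Nemirovski \cite{GN} proved that smooth convex minimization over a cube cannot be accelerated. The rate $\sqrt\kappa$ is available in general norms if a suitable strongly convex reference function is given to the method \cite{CST,DG}, which is not the case here.

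We construct a randomized method that halves the residual in
$$\widetilde O\big(n^{1/2-1/45}\sqrt\kappa\big)\le\widetilde O\big(\kappa^{44/45}\big)$$
calls. To our knowledge, this is the first bound for the maximum norm with an exponent of $\kappa$ below one. We need a Lipschitz Hessian, with an arbitrary constant that affects only the logarithmic factors.

The method rests on the following observation. Strong convexity in $\|\cdot\|_\infty$ bounds the trace of the inverse Hessian. Hence the proximal mapping of the objective can be averaged over a wide Gaussian at little cost in function value. The Jacobian of the averaged mapping changes slowly, and its large eigenvalues, which correspond to flat directions of the objective, can be found by sampling. We combine gradients in a metric built from these samples. If the residual did not decrease, their sum would point towards the minimizer while avoiding the flat directions, and this contradicts convexity.

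Several ingredients are borrowed. The plane search is due to Nemirovski \cite{Nem82}. Multilevel and debiased estimators \cite{Giles,RG} were applied to proximal points in \cite{Asi}; our levels come from the conditional gradient method on a small cube. Recursive regularization is taken from \cite{AZ,Foster}. Stability of Hessians under Gaussian smoothing was used for parallel optimization in \cite{JST}. Our preconditioner is close to that of \cite{FTU}, and walks that avoid a few dangerous directions are familiar from discrepancy theory \cite{LM}.

Section 2 fixes the setting and recalls standard tools. Section 3 develops two sampling procedures. Section 4 presents the algorithm that halves the residual. In Section 5 we restart it, obtain the main result (Theorem \ref{th:main}), and compare it with symmetric deterministic methods.

\section{Problem Statement and Some Standard Tools}

We write $|\cdot|$ for the Euclidean norm and $\|v\|_M=\ip{Mv}{v}^{1/2}$ for $M\succeq0$. Consider the problem
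$$f(x)\to\min_{x\in\R^n},$$
where $f\in C^2(\R^n)$ and, for all $x,y,v$,
\begin{gather}
\mu\|v\|_\infty^2\le\ip{\nabla^2f(x)v}{v}\le L\|v\|_\infty^2,\label{eq:class}\\
\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\Gamma|x-y|.\label{eq:hess}
\end{gather}
The numbers $\mu>0$, $L$, $\Gamma$ are known. The minimizer is $x_*$, and $f_*=f(x_*)$. An oracle call returns the exact values $f(x)$ and $\nabla f(x)$, and we count only oracle calls. Applying \eqref{eq:class} to basis vectors and to a random sign vector gives $\mu n\le\operatorname{tr}\nabla^2f\le L$.

Until Section 5 we assume that
\begin{equation}\label{eq:norm}
\mu=1,\qquad f(0)-f_*\le1,\qquad n\ge n_0,\qquad L\le n^{47/45},
\end{equation}
where $n_0$ is a large absolute constant. Every point with $f(x)\le f(0)$ then satisfies $|x-x_*|\le\sqrt{2n}$. Every Hessian $H$ of $f$ satisfies $H\preceq LI$ and
\begin{equation}\label{eq:diag}
(H^{-1})_{ii}=\max_v\{2v_i-\ip{Hv}{v}\}\le1 .
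\end{equation}
Put $\Lambda=\ln(3+L+\Gamma)$. The letter $C$ denotes absolute constants. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and use the same sign for the semidefinite order. Our parameters are
$$S=n^{1/45},\quad J=\lceil S^4\rceil,\quad \lambda=n^{-3/5},\quad \rho=\frac1{\lambda\sqrt n},\quad Q=\sqrt{\frac L\lambda},\quad T=\frac{\sqrt{nL}}S .$$
By \eqref{eq:norm} we have $e^{-\Lambda^2/8}\le n^{-10}$ and
\begin{equation}\label{eq:rel}
L\le nS^2,\quad \lambda J^3\le1,\quad \lambda J\rho^2\le1,\quad \lambda n\le\sqrt Q,\quad J^2Q\le4T .
\end{equation}

We use four classical methods for a convex function $\varphi$; see \cite{Bubeck} for the first three and \cite{Lan} for the last. Each queries only feasible points.
\begin{description}
\item[(M1)] \emph{Fast gradient method with restarts.} Suppose $aP\preceq\nabla^2\varphi\preceq qaP$ on a closed convex set, where $P\succ0$. From $\|\cdot\|_P$-distance $R$ to the minimizer it reaches distance $\delta$ in $O(\sqrt q\ln(2+qR/\delta))$ calls.
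\item[(M2)] \emph{Conditional gradient method.} If $\varphi$ is $\beta$-smooth in $\|\cdot\|_\infty$, then $k$ steps on a cube of radius $r$ leave a residual of at most $8\beta r^2/k$.
\item[(M3)] \emph{Center of gravity method.} On a convex body of dimension $d$ where $\varphi$ varies by at most $V$, it reaches residual $\delta$ in $O(d\ln(2+V/\delta))$ calls.
\item[(M4)] \emph{Accelerated stochastic approximation.} Let $\varphi$ be $\beta$-smooth in $|\cdot|$ on a ball of radius $r$. With $k$ unbiased gradient estimates of variance at most $\sigma^2$, the expected residual is at most $C(\beta r^2/k^2+\sigma r/\sqrt k)$.
\end{description}
We also need a known consequence of the matrix Chernoff inequality.

\begin{lemma}\label{lem:mat}
Let $Z_1,\dots,Z_m$ be independent random $n\times n$ matrices with $0\preceq Z_i\preceq RI$, and let $\widehat Z$ be their average. With probability at least $1-n^{-3}$,
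$$\E\widehat Z\preceq2\widehat Z+\theta I,\qquad \theta=32\Lambda R/m .$$
\end{lemma}
\begin{proof}
By \cite[Theorem 1.1]{Tropp}, a sum of independent positive semidefinite matrices of norm at most $b$, with total mean $I$, dominates $I/2$ with probability at least $1-ne^{-1/(8b)}$. Put $W=\E\widehat Z+\theta I$. Apply this with $b=R/(m\theta)$ to the matrices $W^{-1/2}Z_iW^{-1/2}/m$, together with small deterministic summands that add up to $\theta W^{-1}$. We get $\widehat Z+\theta I\succeq W/2$. \qed
\end{proof}

Define the Moreau envelope
$$F(y)=\min_x\Big\{f(x)+\frac\lambda2|x-y|^2\Big\},$$
and let $\pi(y)$ be the minimizer. The function $U(y)=|y|^2/2-F(y)/\lambda$ has gradient $\pi(y)$ and Hessian
$$A(y)=\lambda\big(\nabla^2f(\pi(y))+\lambda I\big)^{-1}.$$
By \eqref{eq:diag},
\begin{equation}\label{eq:A}
0\preceq A(y)\preceq I,\qquad A(y)_{ii}\le\lambda .
\end{equation}
In particular $\pi$ is nonexpansive, and $\pi(x_*)=x_*$. So (M1) finds $\pi(y)$ within distance $\delta$ in
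\begin{equation}\label{eq:prox}
O\big(Q\ln(2+L(L+|y|)/\delta)\big)
\end{equation}
calls. Let $\xi$ be a standard Gaussian vector. A bar denotes averaging at scale $\rho$: thus $\bar U(y)=\E U(y+\rho\xi)$, and $\bar\pi$, $\bar A$ are defined likewise. Put
$$\Psi(y)=\lambda\big(|y|^2/2-\bar U(y)\big),\qquad\text{so that}\qquad\nabla\Psi(y)=\lambda(y-\bar\pi(y)).$$

\begin{lemma}\label{lem:psi}
The function $\Psi$ is convex and $\lambda$-smooth in $|\cdot|$, and $f_*-\frac12\le\Psi\le f$. Consequently,
\begin{equation}\label{eq:key}
\ip{\nabla\Psi(y)}{x_*-y}\le\tfrac12\quad\text{for all }y.
\end{equation}
\end{lemma}
\begin{proof}
The Hessian of $\Psi$ is $\lambda(I-\bar A)$. By the heat equation and \eqref{eq:A},
$$0\le\bar U(y)-U(y)=\frac12\int_0^{\rho^2}\E\operatorname{tr}A(y+\sqrt t\,\xi)\,dt\le\frac{\rho^2\lambda n}2=\frac1{2\lambda}.$$
Hence $F-\frac12\le\Psi\le F$, while $f_*\le F\le f$. The left side of \eqref{eq:key} is at most $\Psi(x_*)-\Psi(y)$. \qed
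\end{proof}

\section{Two Sampling Procedures for the Averaged Proximal Mapping}

Our first task is to find a point where $\nabla\Psi$ is small. One sample $\pi(y+\rho\xi)$ costs about $Q$ calls and is too noisy for this purpose. However, all samples lie in a small cube, and this gives a much more accurate estimate at the same price.

\begin{lemma}\label{lem:est}
For $|y|\le5\sqrt n$ one can compute an unbiased estimate of $\nabla\Psi(y)$ with variance $\sigma^2\lesssim L/(nQ)$, using $\lesssim Q$ calls in expectation.
\end{lemma}
\begin{proof}
1) Put $X=\pi(y+\rho\xi)$ and $a=\rho\sqrt\lambda=(\lambda n)^{-1/2}$. By \eqref{eq:A}, $|Ae_i|^2\le A_{ii}\le\lambda$, so each coordinate of $X$ is an $a$-Lipschitz function of $\xi$. Compute a point $X_0$ within distance $a$ of an independent copy of $X$, and let $V=\|X-X_0\|_\infty$. Gaussian concentration gives
$$\mathbb P\{V>(2t+1)a\}\le4ne^{-t^2/2},\qquad t\ge0 .$$
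For $r=3\Lambda a$ it follows that $\E[V^2\mathbf 1_{V>r}]\le r^2/n$.

2) Let $m=\lceil\log_2Q\rceil$. For $1\le j\le m$, let $X_j$ be the result of $2^j$ steps of (M2) for the function $f(x)+\frac\lambda2|x-y-\rho\xi|^2$ on the cube $\|x-X_0\|_\infty\le r$. This function is $2L$-smooth in $\|\cdot\|_\infty$ and $\lambda$-strongly convex in $|\cdot|$. If $V\le r$, its minimizer $X$ lies in the cube, and
$$|X_j-X|^2\le32Lr^2/(\lambda2^j).$$
This also holds for $j=0$, as $n\le L$. If $V>r$, then $|X_j-X|^2\le4nV^2$. Therefore
\begin{equation}\label{eq:level}
\E|X_j-X|^2\le\frac{CLr^2}{\lambda2^j}\lesssim\frac L{\lambda^2n\,2^j},\qquad0\le j\le m .
\end{equation}

3) Let $b_i$ be the approximation to $X$ given by (M1) with $|b_i-X|\le4^{-i}r$. Draw $i\ge1$ with probability $2^{-i}$ and put $X_{m+1}=b_0+2^i(b_i-b_{i-1})$. Then $\E[X_{m+1}\mid\xi]=X$ and $|X_{m+1}-X|\le4r$. So \eqref{eq:level} holds for $j=m+1$ too. By \eqref{eq:prox} the expected cost of $X_{m+1}$ is $\lesssim Q$.

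4) Keep $X_0$ fixed. For $1\le j\le m+1$, let $D_j$ be the average of $2^{m+1-j}$ copies of $X_j-X_{j-1}$. Each copy uses fresh randomness, with the same $\xi$ in both of its terms. Each $D_j$ costs $\lesssim Q$ calls in expectation. Given $X_0$, the $D_j$ are independent, and $\widehat X=X_0+\sum_jD_j$ has mean $\bar\pi(y)$. By \eqref{eq:level},
$$\E|\widehat X-\bar\pi(y)|^2\le\sum_{j=1}^{m+1}2^{j-m-1}\,\E|X_j-X_{j-1}|^2\lesssim\frac L{\lambda^2nQ}.$$
The required estimate is $\lambda(y-\widehat X)$. \qed
\end{proof}

\begin{lemma}\label{lem:center}
Using $\lesssim T$ calls in expectation, one can find a point $c$ with $|c|\le4\sqrt n$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:center}
|\nabla\Psi(c)|\lesssim S/\sqrt n .
\end{equation}
\end{lemma}
\begin{proof}
Put $\nu=S^2/n$, $\nu_j=2^j\nu$ and $r_j=2^{-j}\sqrt{3/\nu}$. Let $m\le C\Lambda$ be the first index with $\nu_m\ge\lambda$. Starting from $c_0=0$, define
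$$\Psi_j(y)=\Psi(y)+\sum_{i=0}^j\frac{\nu_i}2|y-c_i|^2,\qquad y_j=\arg\min\Psi_j .$$
For $j<m$, let $c_{j+1}$ be the result of $k$ steps of (M4) for $\Psi_j$ on the ball $|y-c_j|\le r_j$, with gradient estimates from Lemma \ref{lem:est}. Put $c=c_m$. All points involved have norm at most $2r_0\le4\sqrt n$. Each $\Psi_j$ is $\nu_j$-strongly convex and $5\lambda$-smooth.

Lemma \ref{lem:psi} gives $\frac\nu2|y_0|^2\le\Psi(0)-\inf\Psi\le\frac32$, that is, $|y_0-c_0|\le r_0$. If $|y_j-c_j|\le r_j$, then, conditionally on the past,
$$\E|c_{j+1}-y_j|^2\le Cr_j^2\Big(\frac\lambda{\nu k^2}+\frac\sigma{\sqrt{\nu k}}\Big).$$
Here $\sigma^2\lesssim\sqrt{L\lambda}/n\le\sqrt{\lambda\nu}$ by \eqref{eq:rel}. So for a suitable $k\lesssim\sqrt{\lambda/\nu}$, Markov's inequality gives $|c_{j+1}-y_j|\le r_{j+1}$ with probability at least $1-1/(10m)$. Adding a quadratic centered at $c_{j+1}$ cannot move the minimizer away from $c_{j+1}$. Hence also $|y_{j+1}-c_{j+1}|\le r_{j+1}$.

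Thus $|y_m-c|\le r_m$ with probability at least $0.9$. Since $|c-c_j|\le2r_j$, in this case
$$|\nabla\Psi(c)|\le5\lambda r_m+\sum_{j=0}^m2\nu_jr_j\le(2m+7)\sqrt{3\nu}.$$
The expected number of calls is $\lesssim mkQ\lesssim\sqrt{L/\nu}=T$. \qed
\end{proof}

The second procedure finds a matrix that controls $\bar A$ on a whole ball.

\begin{lemma}\label{lem:sketch}
For $|y|\le5\sqrt n$ one can compute a matrix $Y\succeq0$ with all $Y_{ii}\le1$, using $\lesssim JQ$ calls in expectation, such that with probability at least $1-1/n$
\begin{equation}\label{eq:sketch}
\bar A(y')\lesssim\lambda Y+I/J\qquad\text{whenever }|y'-y|\le\rho/\Lambda .
\end{equation}
\end{lemma}
\begin{proof}
1) We first pass from $y'$ to $y$. Put $a=(y'-y)/\rho$ and $W=\exp(\ip\xi a-|a|^2/2)$. Then $\bar A(y')=\E[W A(y+\rho\xi)]$ and
$$\E[W\mathbf 1_{W>e}]=\mathbb P\{\ip\xi a+|a|^2/2>1\}\le e^{-\Lambda^2/8}\le1/J .$$
Since $A\preceq I$, we obtain $\bar A(y')\preceq e\bar A(y)+I/J$.

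2) Draw independent $\xi_1,\dots,\xi_J$. Compute $x_k$ within distance $\lambda/(2+2\Gamma)$ of $\pi(y+\rho\xi_k)$, and put $H_k=\nabla^2f(x_k)$. By \eqref{eq:hess}, $A(y+\rho\xi_k)\preceq2\lambda(H_k+\lambda I)^{-1}$. Lemma \ref{lem:mat} gives
\begin{equation}\label{eq:s2}
\bar A(y)\lesssim\frac\lambda J\sum_{k=1}^J(H_k+\lambda I)^{-1}+\frac IJ .
\end{equation}

3) Let $\mathcal S$ be the set of numbers $2^j\lambda$ in $[\lambda,2]$. For $t\ge0$,
\begin{equation}\label{eq:scalar}
\frac1{t+\lambda}\le1+8\sum_{s\in\mathcal S}\frac s{(t+s)^2}.
\end{equation}
Indeed, if $t+\lambda\le1$, it suffices to take the term with $t+\lambda\le s\le2(t+\lambda)$. For each pair $(k,s)$ draw $\lceil\lambda n\rceil$ independent uniform vectors $\eta\in\{\pm1\}^n$, and consider
\begin{equation}\label{eq:v}
v=\sqrt s\,(H_k+sI)^{-1}\eta .
\end{equation}
We show below how to compute $\hat v$ with $|\hat v-v|\le1$. Let $Y$ be the average of the matrices $\hat v\hat v^T/\max\{1,\|\hat v\|_\infty^2\}$ over all these samples. Clearly $Y_{ii}\le1$.

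Condition on the $H_k$. We have $|v|\le n$ and $\E vv^T=s(H_k+sI)^{-2}\preceq H_k^{-1}$. By \eqref{eq:diag} and Hoeffding's inequality, $\mathbb P\{\|v\|_\infty>\Lambda\}\le2ne^{-\Lambda^2/2}$. So the matrix $Z=vv^T\mathbf 1_{\|v\|_\infty\le\Lambda}$ satisfies $Z\preceq n\Lambda^2I$ and $\E vv^T\preceq\E Z+I$. Since $vv^T\preceq2\hat v\hat v^T+2I$, the average $\widehat Z$ of these matrices satisfies $\widehat Z\lesssim Y+I$. There are at least $J\lambda n$ samples. Hence \eqref{eq:scalar} and Lemma \ref{lem:mat} give
$$\frac1J\sum_{k=1}^J(H_k+\lambda I)^{-1}\lesssim\E\widehat Z+I\lesssim Y+\frac I{\lambda J}.$$
Together with step 1 and \eqref{eq:s2}, this proves \eqref{eq:sketch}.

4) To compute \eqref{eq:v} we build one preconditioner for each $k$. Write $x=x_k$, $H=H_k$, $m=\lceil Q\rceil$ and $\tau=32\Lambda L/Q=32\Lambda Q\lambda\ge1$. Draw independent uniform $\zeta_1,\dots,\zeta_m\in\{\pm1\}^n$. By \eqref{eq:class}, $H^{1/2}\zeta_i\zeta_i^TH^{1/2}\preceq LI$. Let $B$ be the average of these matrices. Lemma \ref{lem:mat} gives $H\preceq2B+\tau I$, whence
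$$I\preceq(H-\tau I)/\tau+\tau H^{-1}\preceq2B/\tau+\tau H^{-1}.$$
Multiplying by $H^{1/2}$ on both sides, we get
$$H\preceq P_0:=\tau I+\frac2{\tau m}\sum_{i=1}^m(H\zeta_i)(H\zeta_i)^T\preceq\tau I+\frac{2L}\tau H\lesssim Q(H+\lambda I).$$
Put $h=\lambda/(4(1+\Gamma)n^2)$. Define $P$ like $P_0$, with $(\nabla f(x+h\zeta_i)-\nabla f(x))/h$ in place of $H\zeta_i$. By \eqref{eq:hess} these two vectors differ by at most $\tau/2$, so $P_0/2\preceq P\preceq2P_0$. Computing $P$ takes $m+1$ calls.

5) On the ball $|u|\le n$ consider
$$\varphi(u)=h^{-2}\big(f(x+hu)-h\ip{\nabla f(x)}u\big)+\frac s2|u|^2-\sqrt s\,\ip\eta u .$$
Its Hessian is within $\lambda/4$ of $H+sI$, so $P/Q\lesssim\nabla^2\varphi\preceq5P$. Also $\varphi$ is $\lambda$-strongly convex and $|\nabla\varphi(v)|\le\Gamma hn^2/2\le\lambda/8$. Hence its minimizer on the ball is within $1/8$ of $v$, and (M1) finds $\hat v$ in $\lesssim\sqrt Q$ calls.

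By \eqref{eq:prox} and \eqref{eq:rel}, the expected cost for each $k$ is $\lesssim Q+\lambda n\sqrt Q\le2Q$. Lemma \ref{lem:mat} was used $J+2$ times, so the failure probability is at most $1/n$. \qed
\end{proof}

\section{A Switching Algorithm That Halves the Residual}

For a number of steps $N\ge T$ put
$$\gamma=2\sqrt{\frac LN},\qquad \rho_1=\frac\rho{2\Lambda},\qquad \alpha=\frac{\rho_1}3\sqrt{\frac JN},\qquad \delta=\frac\gamma{6nN}.$$
Given $x$ with $f(x)\le f(0)$ and a subspace $E$ of dimension at most two, a \emph{plane search} returns $y\in x+E$ such that
\begin{equation}\label{eq:plane}
f(y)\le f(x),\qquad|\ip{\nabla f(y)}v|\le\delta|v|\quad\text{for all }v\in E .
\end{equation}
Since $f$ is $L$-smooth in $|\cdot|$, it suffices to minimize $f$ on $x+E$ to accuracy $\delta^2/(2L)$ and to return the better of the result and $x$. The minimizer is within $3\sqrt n$ of $x$, so (M3) does this in $O(\ln(LN))$ calls.

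Algorithm \ref{alg1} switches on the size of the gradient. A large gradient gives a large decrease of $f$. A small one is used to update a vector $z$. These updates are grouped into stages, and $d_j$ is the increment of $z$ during stage $j$.

\begin{algorithm}
\caption{Halving the Residual}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $L$, $\Gamma$, $N$
\STATE compute $c$ by Lemma \ref{lem:center}, and $Y_1$ by Lemma \ref{lem:sketch} at the point $c$
\STATE $x^0\leftarrow0$, \ $z\leftarrow0$, \ $j\leftarrow1$, \ $d_1\leftarrow0$, \ $M_1\leftarrow I+Y_1/J$
\FOR{$k=0,\dots,N-1$}
\STATE $w\leftarrow z+M_jd_j$
\STATE $y^k\leftarrow$ plane search from $x^k$ with $E=\operatorname{span}\{x^k-c,\,w\}$
\STATE $g^k\leftarrow\nabla f(y^k)$, \ $x^{k+1}\leftarrow y^k-L^{-1}\|g^k\|_1\operatorname{sign}(g^k)$
\IF{$\|g^k\|_1\le\gamma$}
\STATE $u\leftarrow-\alpha g^k/\gamma$, \ $z\leftarrow z+u$, \ $d_j\leftarrow d_j+u$
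\ENDIF
\IF{$\|d_j\|_{M_j}\ge\rho_1$}
\STATE compute $Y_{j+1}$ by Lemma \ref{lem:sketch} at $c+z$, with fresh randomness
\STATE $M_{j+1}\leftarrow M_j+Y_{j+1}/J$, \ $d_{j+1}\leftarrow0$, \ $j\leftarrow j+1$
\ENDIF
\ENDFOR
\ENSURE $x^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:half}
Let \eqref{eq:class}--\eqref{eq:norm} hold, and let $N=\lceil C_1\Lambda^{C_1}T\rceil$ with a sufficiently large absolute constant $C_1$. Then Algorithm \ref{alg1} makes $\lesssim T$ calls in expectation, and with probability at least $0.8$
$$f(x^N)-f_*\le\tfrac12 .$$
\end{theorem}
\begin{proof}
The constants hidden in $\lesssim$ in steps 1--4 do not depend on $C_1$.

1) We bound the number of stages using the potential
$$\Pi=|z|^2+\sum_{i\le j}\|d_i\|_{M_i}^2 .$$
As long as $j\le J$, the entries of $M_j$ are at most $2$ in absolute value. Every update has $\|u\|_1\le\alpha$, so $|u|^2+\|u\|_{M_j}^2\le3\alpha^2$. Also $|w|\le3n\alpha N$, and \eqref{eq:plane} gives $|\ip uw|\le\alpha^2/2$. Thus an update increases $\Pi$ by
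$$2\ip uw+|u|^2+\|u\|_{M_j}^2\le4\alpha^2 ,$$
and $\Pi\le4\alpha^2N=\frac49J\rho_1^2$. Each completed stage contributes at least $\rho_1^2$ to $\Pi$. So $j\le\frac49J+1\le J$ throughout the run. Since $J\le N$, we also have $\|u\|_{M_j}\le\rho_1$. Consequently, at all times,
\begin{equation}\label{eq:sizes}
|z|\le\sqrt J\rho_1\le\sqrt n,\qquad|d_i|\le\|d_i\|_{M_i}\le2\rho_1=\rho/\Lambda .
\end{equation}
In particular, Lemma \ref{lem:sketch} is applied at most $J$ times, always at admissible points. With probability at least $0.9-J/n\ge0.8$, inequality \eqref{eq:center} and all the inequalities \eqref{eq:sketch} hold. We work on this event. From now on $z$ and $d_i$ denote the final values, and $z_i=d_1+\dots+d_{i-1}$.

2) We show that $\bar\pi$ changes little between $c$ and $c+z$. Let
$$D=\bar U(c+z)-\bar U(c)-\ip{\bar\pi(c)}z .$$
Differentiate $\bar U(c+\zeta)+\ip{\bar\pi(c+\zeta)}{z-\zeta}$ along the segments $\zeta=z_i+td_i$. This gives
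$$D=\sum_i\int_0^1\ip{\bar A(c+\zeta)d_i}{z-\zeta}\,dt .$$
On the $i$-th segment, $\bar A(c+\zeta)\lesssim B_i:=\lambda Y_i+I/J$ by \eqref{eq:sketch} and \eqref{eq:sizes}. For $i'\ge i$ we have $Y_i\preceq JM_{i'}$, hence $\|d_{i'}\|_{Y_i}\le\sqrt J\rho$. It follows that $\|z-\zeta\|_{Y_i}\le J^{3/2}\rho$. Moreover $|z-\zeta|\le\sqrt J\rho$ by \eqref{eq:sizes}. As $\lambda J^3\le1$,
$$\|d_i\|_{B_i}^2\le(\lambda J+1/J)\rho^2\le2\rho^2/J,\qquad\|z-\zeta\|_{B_i}^2\le(\lambda J^3+1)\rho^2\le2\rho^2 .$$
The Cauchy--Schwarz inequality now gives $D\lesssim\sqrt J\rho^2$. The function $\bar U$ is convex and $1$-smooth, so
\begin{equation}\label{eq:small}
\lambda|\bar\pi(c+z)-\bar\pi(c)|\le\lambda\sqrt{2D}\lesssim\lambda\rho S=S/\sqrt n .
\end{equation}

3) Substitute the identity
$$\nabla\Psi(c+z)=\lambda z+\nabla\Psi(c)-\lambda\big(\bar\pi(c+z)-\bar\pi(c)\big)$$
into \eqref{eq:key}. We have $|x_*-c-z|\le7\sqrt n$ and $\lambda|z|^2\le\lambda J\rho^2\le1$. With \eqref{eq:center} and \eqref{eq:small} this yields
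\begin{equation}\label{eq:upper}
\lambda\ip z{x_*-c}\lesssim S .
\end{equation}

4) Suppose that $f(x^N)-f_*>\frac12$. By \eqref{eq:class},
$$f(x^{k+1})\le f(y^k)-\frac{\|g^k\|_1^2}{2L},\qquad f(y^k)\le f(x^k).$$
So $f(y^k)-f_*>\frac12$ for all $k$. A step with $\|g^k\|_1>\gamma$ decreases $f$ by more than $2/N$. Hence $z$ is updated at least $N/2$ times.

The vector $c-y^k$ lies in the subspace $E$ of step $k$, and its length is at most $7\sqrt n$. Also $\delta\le1/(3n)$, since $N\ge\sqrt L$. By convexity and \eqref{eq:plane},
$$\ip{g^k}{c-x_*}\ge f(y^k)-f_*-7\delta\sqrt n\ge\tfrac14 .$$
Summing over the updates, we obtain
$$\lambda\ip z{x_*-c}\ge\frac{\lambda\alpha N}{8\gamma}=\frac{\sqrt JN}{96\Lambda\sqrt{nL}}\ge\frac{S}{96\Lambda}\cdot\frac NT .$$
For large $C_1$ this contradicts \eqref{eq:upper}.

5) In expectation, the point $c$ costs $\lesssim T$ calls and the matrices $Y_j$ cost $\lesssim J^2Q\le4T$ calls. The plane searches cost $\lesssim N\lesssim T$ calls. \qed
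\end{proof}

\section{Restarts and the Complexity of Strongly Convex Problems}

We now drop the normalization \eqref{eq:norm}. Suppose that a point $x_0$ and a bound $\Delta\ge f(x_0)-f_*$ are given. One may always take $\Delta=\|\nabla f(x_0)\|_1^2/(2\mu)$.

\begin{theorem}\label{th:main}
Let $f$ satisfy \eqref{eq:class} and \eqref{eq:hess}, and let $0<\varepsilon<\Delta$ and $0<\beta<1$. Put
$$\kappa=L/\mu,\qquad m=\lceil\log_2(\Delta/\varepsilon)\rceil,\qquad\Lambda=\ln\big(3+\kappa+\Gamma\sqrt\Delta/\mu^{3/2}\big).$$
There is a randomized algorithm that, with probability at least $1-\beta$, finds a point $x$ with $f(x)-f_*\le\varepsilon$. It makes at most
$$C\Lambda^C\min\big\{n,\;n^{43/90}\sqrt\kappa\big\}\;m\ln\frac{2m}\beta\;\le\;C\Lambda^C\kappa^{44/45}\,m\ln\frac{2m}\beta$$
calls to the first-order oracle.
\end{theorem}
\begin{proof}
Put $\Delta_i=2^{-i}\Delta$, and suppose that $f(x_i)-f_*\le\Delta_i$. The function
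$$f_i(x)=\Delta_i^{-1}f\big(x_i+\sqrt{\Delta_i/\mu}\;x\big)$$
satisfies \eqref{eq:class} with constants $1$ and $\kappa$, and \eqref{eq:hess} with constant $\Gamma\sqrt\Delta/\mu^{3/2}$. Its residual at $0$ is at most $1$. A point of residual $\frac12$ gives $x_{i+1}$ with $f(x_{i+1})-f_*\le\Delta_{i+1}$.

If $n<n_0$ or $\kappa>n^{47/45}$, apply (M3) to $f_i$ on the cube $\|x\|_\infty\le\sqrt2$. This takes $O(n\Lambda)$ calls, which is within the stated bound because $n\le C\,n^{43/90}\sqrt\kappa$ in these cases.

Otherwise \eqref{eq:norm} holds and $T=n^{43/90}\sqrt\kappa\le n$. Run Algorithm \ref{alg1} on $f_i$. If the number of calls exceeds ten times the bound on its expectation, stop and return $0$. Such a run succeeds with probability at least $0.7$. Make $\lceil\log_2(2m/\beta)\rceil$ independent runs and keep the point with the smallest value. The restart then fails with probability at most $\beta/m$.

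After $m$ restarts we return $x_m$. The last inequality of the theorem follows from $n\le\kappa$. \qed
\end{proof}

In the norm $\|\cdot\|_p$ with $2\le p<\infty$, restarting the optimal convex method of \cite{NN} gives the exponent $p/(p+2)$. For large $p$ this can be improved too.

\begin{corollary}
Let \eqref{eq:hess} hold, and let \eqref{eq:class} hold with $\|\cdot\|_p$, $p>2$, in place of $\|\cdot\|_\infty$. Then the last bound of Theorem \ref{th:main} holds with the exponent $\frac{44p}{45(p-2)}$ in place of $\frac{44}{45}$. For $p>178$ this exponent is smaller than $\frac p{p+2}$.
\end{corollary}
\begin{proof}
The condition number in $\|\cdot\|_\infty$ is at most $n^{2/p}\kappa$. It is also at least $n$, so $n\le\kappa^{p/(p-2)}$. Substitute this into $n^{43/90}(n^{2/p}\kappa)^{1/2}$. \qed
\end{proof}

Finally we check that Theorem \ref{th:main} cannot be obtained by a finer analysis of the classical methods. Call a deterministic first-order method \emph{symmetric} if it starts at $0$ and has the following property: changing the sign of a coordinate in all previous queries and gradients changes its next query, or its output, in the same way. Examples are steepest descent, the center of gravity method on a cube centered at $0$, and plain or accelerated Mirror Descent with restarts for any prox-function that is even in each coordinate.

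A symmetric method keeps a coordinate at zero until it sees a gradient that is nonzero in this coordinate. It therefore suffices to construct a zero-chain in the sense of \cite{CDHS}. We use smoothed maxima in the spirit of \cite{GN}.

\begin{proposition}\label{prop:sym}
Let $n=2^h$, $h\ge2$. There is a function satisfying \eqref{eq:class} and \eqref{eq:hess} with $\mu=1/(h+2)$, $L\le Cnh^2$, $\Gamma\le n^C$ and $f(0)-f_*\le Ch$, on which every symmetric method needs at least $n$ calls to reach residual $\frac13$.
\end{proposition}
\begin{proof}
1) Let $K=\{l+1,\dots,r\}$ run over the dyadic subintervals of $\{1,\dots,n\}$. Put $q=h/(h-1)$ and, for $v\in\R^K$,
$$G_K(v)=\max_{y\ge0}\Big\{\ip yv-\frac12\|y\|_1^2-\frac1{2|K|}\|y\|_q^2\Big\}.$$
The last subtracted term is $1/(4h|K|)$-strongly convex in $\|\cdot\|_1$, so $G_K$ is $4h|K|$-smooth in $\|\cdot\|_\infty$. The optimality conditions for $y=\nabla G_K(v)$ give
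\begin{equation}\label{eq:kkt}
v_k\le(1+1/|K|)\|y\|_1\ \text{ for all }k,\qquad y_k=0\ \text{ if }v_k\le\|y\|_1 .
\end{equation}
Let $\theta=10^{-3}n^{-3}$ and $b_0=1$. For $x\in\R^n$ and $b\in\R_+^n$ define
\begin{gather*}
v^K_k=2(1+1/|K|)^{r-k}\,(b_l+b_r-2x_k-4k\theta),\qquad k\in K,\\
\Phi(x,b)=\frac12|x-b|^2+7n^2\theta\sum_{k=1}^nb_k+\sum_K\Big[\frac12(b_l-b_r)^2+G_K(v^K)\Big],
\end{gather*}
and let $f_0(x)=\min_{b\ge0}\Phi(x,b)$.

2) For fixed $b$, the function $\Phi$ is $Cnh^2$-smooth in $x$ with respect to $\|\cdot\|_\infty$. Since $\Phi$ is jointly convex, the same holds for $f_0$. Every set $\{1,\dots,k\}$ is a disjoint union of at most $h+1$ dyadic intervals. So for increments $(x',b')$ with $b'_0=0$,
$$\|x'\|_\infty^2\le(h+2)\Big(|x'-b'|^2+\sum_K(b'_l-b'_r)^2\Big).$$
Hence $f_0$ is $1/(h+2)$-strongly convex in $\|\cdot\|_\infty$.

3) Suppose that $|x_k|\le\theta$ for all $k>t$. Let $b$ minimize $\Phi(x,\cdot)$ on the face where $b_k=0$ for all $k>t$, and consider $\partial\Phi/\partial b_k$ for such a $k$. Intervals with $l=k$ contribute nonnegative amounts. By \eqref{eq:kkt}, each of the at most $n$ intervals with $r=k$ contributes at least
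$$-b_l+2\|y\|_1\ge-b_l+\max\{v_r^K,0\}\ge-6n\theta .$$
The derivative is thus at least $-\theta+7n^2\theta-6n^2\theta\ge0$, and $b$ is the global minimizer.

Now let $k\ge t+2$ and $k\in K$. If $k-1\in K$, then $v_k^K\le v_{k-1}^K/(1+1/|K|)\le\|y\|_1$. Otherwise $b_l=b_r=0$ and $v_k^K<0$. In both cases $y_k=0$, so $\partial_kf_0(x)=x_k$.

4) Let $f(x)=\E f_0(x+\theta\zeta)$, where the coordinates of $\zeta$ are independent with a fixed smooth even density supported in $[-1,1]$. Then \eqref{eq:class} and \eqref{eq:hess} hold with the stated constants. By step 3, if $x$ is supported on the first $t$ coordinates, then $\nabla f(x)$ is supported on the first $t+1$.

After fewer than $n$ calls, a symmetric method therefore outputs a point with $x_n=0$. Then $b_n=0$ by step 3, and the interval $\{1,\dots,n\}$ gives $f(x)\ge\frac12$. On the other hand, the choice $x=b=(1,\dots,1)$ shows that $0\le f_*\le0.01$, and the choice $b=0$ shows that $f(0)\le Ch$. \qed
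\end{proof}

\begin{remark}
On the class of Proposition \ref{prop:sym}, Theorem \ref{th:main} gives $\widetilde O(n^{44/45})$ calls. So, unlike its Euclidean counterparts, this zero-chain bound does not extend to randomized methods. We do not claim that the exponent $44/45$ is optimal, and we do not know whether assumption \eqref{eq:hess} can be removed. It is used only in Lemma \ref{lem:sketch}.
\end{remark}

\end{document}
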